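\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\Tor}{\mathcal{T}}
\newcommand{\Meas}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The sharp asymptotic optimality ratio of the Lanczos method\\ on a union of intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Persson showed that if $f(z)$ or $f(z)/z$ is Stieltjes, then the Euclidean error of the Lanczos approximation to $f(\vec{A})\vec{b}$ is at most $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ times the best error in the Krylov subspace, and that specially tuned vectors $\vec{b}$ approach this constant.
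We determine how far the constant can be lowered without such tuning, in the limit of large matrices and then many iterations.
Suppose the limiting spectral measure has a positive density on a finite union of intervals $\Sigma\subset(0,\infty)$, and at most finitely many atoms elsewhere.
We bound the limit superior of the optimality ratio by an explicit constant that depends only on $\Sigma$ and the rightmost singularity of $f$.
For almost every $\Sigma$, the bound is an equality for \emph{every} such measure and \emph{every} nonconstant $f$ in the class, and it is approached on a positive fraction of the iterations.
For functions singular at the origin, such as $z^{-1}$ and $z^{\pm1/2}$, the constant is within a factor $2.4$ of $1/(2\kappa^{-1/2}+\tau)$, where $\kappa=\max\Sigma/\min\Sigma$ and $\tau$ is the length of the set $(\Sigma/\min\Sigma)^{-1/2}$.
We also construct, for each $\vec{A}^\alpha$-norm, a finite matrix on which the worst-case constant is nearly attained by all $\vec{b}$ whose eigencomponents agree in size up to a prescribed factor, and by Gaussian $\vec{b}$ with high probability.
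\end{abstract}

\section{Introduction}

Let $\vec{A}\in\C^{n\times n}$ be Hermitian positive definite, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $\vec{w}_i$, and let $\vec{b}\in\C^n$ be nonzero.
The Lanczos method for matrix functions (Lanczos-FA) approximates $f(\vec{A})\vec{b}$ by
\[
\vec{f}_m:=\vec{V}_m f(\vec{V}_m^*\vec{A}\vec{V}_m)\vec{V}_m^*\vec{b},
\]
where the columns of $\vec{V}_m$ are an orthonormal basis of $\Kry_m:=\{p(\vec{A})\vec{b}:p\in\Pi_{m-1}\}$ and $\Pi_{m-1}$ denotes the polynomials of degree at most $m-1$.
For $f(z)=1/z$ this is the Conjugate Gradient method.
The accuracy lost by returning $\vec{f}_m$ in place of the best vector in $\Kry_m$ is measured by the optimality ratio
\begin{equation}\label{eq:ratio}
C(f,\vec{A},\vec{b},m,\|\cdot\|_{\vec{A}^\alpha})
:=\frac{\|f(\vec{A})\vec{b}-\vec{f}_m\|_{\vec{A}^\alpha}}{\min_{\vec{x}\in\Kry_m}\|f(\vec{A})\vec{b}-\vec{x}\|_{\vec{A}^\alpha}},
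\qquad \|\vec{x}\|_{\vec{A}^\alpha}^2:=\vec{x}^*\vec{A}^\alpha\vec{x}.
\end{equation}
In experiments this ratio is usually small \cite{ACGMM24,Sch25}, whereas in the worst case it grows like a power of the condition number $\kappa(\vec{A})$ \cite{CP26}.
This paper asks which of the two behaviors to expect when $\vec{b}$ is not chosen by an adversary.

\subsection{Near-optimality of Lanczos-FA}

A Stieltjes function is one of the form $\int_0^\infty(z+t)^{-1}\dd\mu(t)$, with $\mu\geq0$ and $\int_0^\infty(1+t)^{-1}\dd\mu(t)<\infty$.
As in \cite{CP26}, $\mathcal{S}$ is the set of $f$ for which $f(z)$ or $f(z)/z$ is Stieltjes.
Following work of Amsel, Chen, Greenbaum, Musco and Musco on rational functions \cite{ACGMM24}, Schweitzer bounded the Euclidean ratio by $1+\kappa(\vec{A})^2$ for all $f\in\mathcal{S}$ \cite{Sch25}.
Experiments with Gaussian $\vec{b}$ led him to suggest that the true ratio is $O(1)$ \cite[Example 5.1]{Sch25}.
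Chen and Persson then settled the worst case.
Write $\psi(r):=\frac12(r^{1/2}+r^{-1/2})$.

\begin{theorem*}[{\cite[Theorems 1 and 2]{CP26}}]
For $f\in\mathcal{S}$ and $\alpha\in\R$, the ratio \eqref{eq:ratio} is at most $\psi(\kappa(\vec{A})^E)$, where $E=\max\{\alpha,1-\alpha\}$.
If $\vec{A}$ has more than $m$ distinct eigenvalues, this value is the supremum of \eqref{eq:ratio} over $f\in\mathcal{S}$ and $\vec{b}$.
\end{theorem*}

The instance behind the second assertion is delicate.
The function has a single pole.
The vector $\vec{b}$ involves only $m+1$ eigenvectors, with weights computed from the eigenvalues.
The ratio is shown to be large at one iteration, the last before the method terminates.
This leaves room for a much better bound for a fixed function such as $z^{1/2}$, a random $\vec{b}$, and a long run on a large matrix.
We determine how much better it can be.

\subsection{Our results}

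The ratio \eqref{eq:ratio} depends on $(\vec{A},\vec{b})$ only through the spectral measure $\rho_{\vec{A},\vec{b}}:=\|\vec{b}\|_2^{-2}\sum_i|\vec{w}_i^*\vec{b}|^2\delta_{\lambda_i}$.
Let $\rho$ be a probability measure whose support is a compact subset of $(0,\infty)$ with more than $m$ points.
Let $q_{m-1}\in\Pi_{m-1}$ interpolate $f$ at the zeros of the $m$-th orthogonal polynomial of $\rho$, and put
\[
C_m^{\alpha}(f,\rho):=\frac{\|f-q_{m-1}\|_{L^2(x^\alpha\mathrm{d}\rho)}}{\min_{p\in\Pi_{m-1}}\|f-p\|_{L^2(x^\alpha\mathrm{d}\rho)}},
\qquad C_m:=C_m^0 .
\]
Then \eqref{eq:ratio} equals $C^\alpha_m(f,\rho_{\vec{A},\vec{b}})$; see \cite[(9)]{CP26}.

We study measures that fill out a \emph{band set}, by which we mean a union $\Sigma\subset(0,\infty)$ of finitely many disjoint compact intervals of positive length.
We write
\[
\Sigma=[\lambda_-,\lambda_+]\setminus\bigcup_{j=1}^g(l_j,r_j),
\qquad \lambda_-=\min\Sigma,\quad\lambda_+=\max\Sigma,\quad \kappa=\lambda_+/\lambda_-,
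\]
where $(l_j,r_j)$ are the gaps.
Let $\Meas(\Sigma)$ be the set of probability measures on $(0,\infty)$ that are supported on $\Sigma$ and finitely many other points, and whose absolutely continuous part has a positive density almost everywhere on $\Sigma$.

This models large matrices.
Suppose the matrices $\vec{A}_n$ have spectra in a fixed compact subset of $(0,\infty)$, their eigenvalue distributions tend to $\rho\in\Meas(\Sigma)$, and $\vec{b}$ is standard Gaussian.
Then for each $m$, the ratio \eqref{eq:ratio} tends to $C_m^\alpha(f,\rho)$ in probability (Lemma~\ref{lem:transfer}).
Reweighting the eigencomponents of $\vec{b}$ by a positive continuous function of $\lambda_i$ only leads to another element of $\Meas(\Sigma)$.

The function enters our results through one number.
For nonconstant $f\in\mathcal{S}$, let $\mathrm{d}\mu_f=\mathrm{d}\mu$ if $f$ is Stieltjes with measure $\mu$, and $\mathrm{d}\mu_f=t\dd\mu$ if $f(z)/z$ is.
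Put $t_f:=\min\operatorname{supp}\mu_f$, so that $-t_f$ is the rightmost singularity of $f$.
For example, $t_f=0$ for $z^{-1}$ and $z^{\pm1/2}$, and $t_f=1$ for $\log(1+z)$.

We now define the constant.
For $\iota\in\{0,1\}$ and $0<s\leq\lambda_-$, let
\begin{equation}\label{eq:W}
W_\iota(s):=\int_s^\infty\xi_\iota(x)\frac{\sqrt{s(x-s)}}{x^2}\dd x,
\qquad
\xi_\iota(x):=\begin{cases}
\iota, & x<\lambda_-,\\
1/2, & x\in\Sigma,\\
0, & x\text{ in a gap},\\
1, & x>\lambda_+.
\end{cases}
\end{equation}
These integrals are elementary; see \eqref{eq:Wsum}.
Set
\begin{equation}\label{eq:Lambda}
\Lambda(\Sigma):=\frac1{\sin W_*},
\qquad
W_*:=\begin{cases}
\max_{0<s\leq\lambda_-}W_0(s), & \text{if } W_0'(\lambda_-)\leq0,\\
\min_{0<s\leq\lambda_-}W_1(s), & \text{if } W_0'(\lambda_-)>0.
\end{cases}
\end{equation}
Section~\ref{sec:upper} shows that this constant is an asymptotic upper bound in the Euclidean norm.

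\begin{theorem}\label{thm:upper}
For every band set $\Sigma$, every $\rho\in\Meas(\Sigma)$ and every nonconstant $f\in\mathcal{S}$,
\[
\limsup_{m\to\infty}C_m(f,\rho)\leq\Lambda(\Sigma+t_f).
\]
\end{theorem}

Our main result, proved in Section~\ref{sec:lower}, is a matching lower bound that involves no tuning of $\rho$ or $f$.
Call $\Sigma$ \emph{non-resonant} if the masses that its logarithmic equilibrium measure gives to the $g+1$ bands are linearly independent over $\mathbb{Q}$.
This holds for Lebesgue almost every choice of endpoints.\footnote{The masses are real-analytic in the endpoints. A nontrivial integer combination of them cannot vanish identically, because the mass of any one band tends to $1$ when the others shrink to points. In the same way, for a fixed upper band, the mass of a lower band $[1,1+\epsilon]$ is irrational for all but countably many $\epsilon$.\label{fn:generic}}
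The lower and upper densities of a set $\mathcal{N}$ of iterations are the limit inferior and limit superior of $|\mathcal{N}\cap[1,N]|/N$.

\begin{theorem}\label{thm:lower}
Let $\Sigma$ be a non-resonant band set.
For every $\rho\in\Meas(\Sigma)$ and every nonconstant $f\in\mathcal{S}$,
\begin{equation}\label{eq:main}
\limsup_{m\to\infty}C_m(f,\rho)=\Lambda(\Sigma+t_f),
\end{equation}
and for each $\eta>0$ the iterations with $C_m(f,\rho)>\Lambda(\Sigma+t_f)-\eta$ have positive lower density.
If $\Sigma$ is resonant, then for each such $f$ the equality \eqref{eq:main} holds for at least one $\rho\in\Meas(\Sigma)$.
\end{theorem}

Up to a small factor, $\Lambda$ can be read off from a length.

\begin{theorem}\label{thm:size}
For a band set $\Sigma$, let $\tau$ be the Lebesgue measure of $\{\sqrt{\lambda_-/x}:x\in\Sigma\}$, and let $\Delta:=2\kappa^{-1/2}+\tau$.
Then
\[
\frac1\Delta\leq\Lambda(\Sigma)\leq\frac1{\sin(\Delta/2)}\leq\frac{2.4}{\Delta}.
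\]
\end{theorem}

Thus, for $t_f=0$ and non-resonant $\Sigma$, the asymptotic ratio is of smaller order than the worst-case value $\psi(\kappa)\sim\frac12\sqrt\kappa$ exactly when $\tau\sqrt\kappa\to\infty$.
It is $O(1)$ exactly when $\Delta$ stays bounded away from zero.

\begin{remark}
For a single interval, the minimum in \eqref{eq:Lambda} is at $s=\lambda_-\lambda_+/(\lambda_-+\lambda_+)$, and
\[
\Lambda=\frac{\sqrt{2(\kappa+1)}}{\sqrt\kappa+1}<\sqrt2 .
\]
Evaluating \eqref{eq:Lambda} on the two-point set $\{\lambda_-,\lambda_+\}$ gives the same $s$ and $\Lambda=\psi(\kappa)$, the constant of \cite{CP26}.
A wide gap alone does not make $\Lambda$ large: Theorem~\ref{thm:size} gives $\Lambda<7$ whenever $\Sigma\supset[\lambda_-,2\lambda_-]$.
What matters is how thin $\Sigma$ is near its lower end.
For $\Sigma=[1,1+\kappa^{-v}]\cup[\kappa/2,\kappa]$ with $0\leq v\leq\frac12$, the constant is of order $\kappa^v$.
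\end{remark}

Next we ask how often the ratio can be large.
For non-resonant spectra the answer is half of the time.

\begin{theorem}\label{thm:frequency}
Let $\Sigma$ be a non-resonant band set, let $\rho\in\Meas(\Sigma)$, and let $f\in\mathcal{S}$ be nonconstant.
\begin{enumerate}
\item The iterations with $C_m(f,\rho)<\sqrt2$ have lower density at least $\frac12$.
\item Suppose also that $t_f=0$ and $\Sigma=[1,1+\epsilon]\cup[\kappa/2,\kappa]$, with $\kappa^{-1/2}\leq\epsilon\leq2\kappa^{-1/2}$.
For fixed $v\in(0,\frac12)$, the iterations with $C_m(f,\rho)>\kappa^v$ have lower and upper density $\frac12-v+o(1)$ as $\kappa\to\infty$, uniformly in $\epsilon$, $\rho$ and $f$.
\end{enumerate}
\end{theorem}

Finally, we return to finite matrices and to all the norms considered in \cite{CP26}.

\begin{theorem}\label{thm:finite}
Fix $\kappa>1$, $\alpha\in\R$, $\eta\in(0,1)$, $D\geq1$ and a nonconstant $f\in\mathcal{S}$.
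There is an $N$ such that, for all large $n$, some $n\times n$ diagonal matrix $\vec{A}$ with simple eigenvalues, the smallest $1$ and the largest $\kappa$, satisfies
\[
\max_{m\leq N}C(f,\vec{A},\vec{b},m,\|\cdot\|_{\vec{A}^\alpha})
>(1-\eta)\,\psi\Big(\kappa^\alpha\frac{1+t_f}{\kappa+t_f}\Big)
\]
for every $\vec{b}$ with $1\leq|b_i|\leq D$ for all $i$.
For standard Gaussian $\vec{b}$, the same inequality holds with probability tending to $1$ as $n\to\infty$.
\end{theorem}

If $\alpha\leq\frac12$, the value of $\psi$ here equals the worst-case constant $\psi(\kappa^E)$ for every $f$ with $t_f=0$.
If $\alpha>\frac12$, it tends to $\psi(\kappa^E)$ as $t_f\to\infty$.
Since $N$ does not depend on $n$, the bad iteration occurs long before termination.

All of these results assume exact arithmetic.
We give no rates in $m$ and no explicit bounds on $N$ or $n$.
In particular, Theorem~\ref{thm:upper} says nothing about a transient phase, such as the one caused by outlying eigenvalues, or about $m$ proportional to $n$.

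\subsection{Comparison of analysis strategies}

The lower bound in \cite{CP26} selects the desired Ritz polynomial and solves for $\vec{b}$.
We cannot do this, because $\vec{b}$ is given.
Instead we show that the iteration reaches a bad configuration by itself.
By a theorem of Remling \cite{Rem11a}, the Lanczos coefficients near step $m$ approach a $g$-dimensional torus of doubly infinite Jacobi matrices that depends only on $\Sigma$.
For non-resonant $\Sigma$ they equidistribute on that torus.
The task is then to maximize the optimality ratio over the torus, and our main technical contribution is an exact solution of this problem for any number of gaps (Theorem~\ref{thm:identity}).

Quasi-periodic asymptotics of orthogonal polynomials on several intervals go back to Widom \cite{Wid69}.
Deift and Trogdon \cite{DT21} studied Conjugate Gradient errors on large random matrices, and Ding and Trogdon \cite{DT24} treated spectra with several bands.
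The case $g=0$ of our results follows readily from such classical asymptotics; to our knowledge, the optimality ratio has not been determined when there are gaps.
A different extremal problem for the same Jacobi matrices, that of minimizing an off-diagonal entry, appears in \cite{Rem11b}.
Our auxiliary function is built from the exponential of a Cauchy integral of a step function, a device borrowed from Pommerenke's computation of the analytic capacity of real sets \cite{Pom60}.
The two-point calculation in the proof of Theorem~\ref{thm:finite} is that of \cite[(15)--(16)]{CP26}.

\subsection{Notation}

Throughout, $f\in\mathcal{S}$ is nonconstant, and $I\subset(0,\infty)$ is a compact interval that supports the measures under discussion.
We write $\pi_m(z)=\prod_{j=1}^m(z-\theta_j)$ for the monic orthogonal polynomial of $\rho$; its zeros are simple and lie in $I$.
The notation $X\asymp Y$ means that $X/Y$ lies between two positive absolute constants.

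Let $(\vec{u}_k)_{k\in\Z}$ be the standard basis of $\ell^2(\Z)$, and let $\vec{P}$ be the orthogonal projection onto the sites $k<0$.
Let $\mathcal{J}(I)$ be the set of self-adjoint operators
\[
\vec{J}\vec{u}_k=\beta_{k-1}\vec{u}_{k-1}+d_k\vec{u}_k+\beta_k\vec{u}_{k+1},\qquad\beta_k\geq0,
\]
with spectrum in $I$.
Under entrywise convergence, $\mathcal{J}(I)$ is a compact metrizable space.
The \emph{shift} replaces $(\beta_k,d_k)$ by $(\beta_{k+1},d_{k+1})$.
With $\vec{J}_\pm$ the compression of $\vec{J}$ to the sites $\pm k\geq1$, define
\[
M_+(z):=z-d_0+\beta_0^2\ip{\vec{u}_1}{(\vec{J}_+-z)^{-1}\vec{u}_1},
\qquad
M_-(z):=\beta_{-1}^2\ip{\vec{u}_{-1}}{(\vec{J}_--z)^{-1}\vec{u}_{-1}}.
\]
By a Schur complement, $H:=M_++M_-$ equals $-1/\ip{\vec{u}_0}{(\vec{J}-z)^{-1}\vec{u}_0}$.

\section{Reduction to the isospectral torus}
\label{sec:reduction}

In this section we express the optimality ratio, up to an error that vanishes as $m\to\infty$, as a continuous function of the Lanczos coefficients seen from step $m$.
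We start from the factorization of the interpolation error in \cite[Lemma 4]{CP26}, due in the Stieltjes case to \cite{FGS14}:
\begin{equation}\label{eq:factor}
f-q_{m-1}=\pm\pi_m\varsigma_m,
\qquad
\varsigma_m(z)=\int_0^\infty\frac{\mathrm{d}\mu_f(t)}{(z+t)\prod_{j=1}^m(\theta_j+t)}>0\quad(z>0).
\end{equation}
The first lemma justifies passing from large matrices to measures.

\begin{lemma}\label{lem:transfer}
Fix $m$ and $\alpha$.
On probability measures on $I$, the map $\rho\mapsto C_m^\alpha(f,\rho)$ is weakly continuous at every $\rho$ with infinite support.
If the $n\times n$ matrices $\vec{A}_n$ have spectra in $I$, their eigenvalue distributions tend to such a $\rho$, and $\vec{b}_n$ is standard Gaussian, then $C_m^\alpha(f,\rho_{\vec{A}_n,\vec{b}_n})\to C_m^\alpha(f,\rho)$ in probability.
\end{lemma}

\begin{proof}
The Gram matrices of $1,x,\dots,x^m$ for $\mathrm{d}\rho$ and for $x^\alpha\mathrm{d}\rho$ are positive definite and continuous in $\rho$.
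Hence $\pi_m$, its simple zeros, $q_{m-1}$ and the best approximation to $f$ are continuous in $\rho$, and so are both errors.
The optimal error is positive, since by \eqref{eq:factor}
\[
\int(f-p)\pi_m\dd\rho=\pm\int\pi_m^2\varsigma_m\dd\rho\neq0\qquad\text{for all }p\in\Pi_{m-1}.
\]
For continuous $\varphi$, the variable $n^{-1}\vec{b}_n^*\varphi(\vec{A}_n)\vec{b}_n$ has mean $n^{-1}\operatorname{tr}\varphi(\vec{A}_n)$ and variance $O(1/n)$.
Thus $\rho_{\vec{A}_n,\vec{b}_n}\to\rho$ weakly in probability, which gives the second claim.
\end{proof}

For large $m$, only the rightmost singularity of $f$ affects the shape of $\varsigma_m$.

\begin{lemma}\label{lem:pole}
As $m\to\infty$, $\varsigma_m(z)/\varsigma_m(1)\to(1+t_f)/(z+t_f)$ uniformly for $z\in I$.
\end{lemma}

\begin{proof}
The quotient is the mean of $(1+t)/(z+t)$ under the probability measure proportional to $\mathrm{d}\mu_f(t)/\big((1+t)\prod_j(\theta_j+t)\big)$.
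This integrand is bounded, and continuous in $t$, uniformly for $z\in I$.
It therefore suffices to show that, for each $\epsilon>0$, the probability of $[t_f+2\epsilon,\infty)$ tends to $0$.

The measure $\mathrm{d}\mu_f(t)/((1+t)(\theta_1+t))$ has bounded total mass, and its mass on $[t_f,t_f+\epsilon]$ is bounded away from zero, uniformly for $\theta_1\in I$.
For $t'\leq t_f+\epsilon$ and $t\geq t_f+2\epsilon$, each of the other $m-1$ factors satisfies
\[
\frac{\theta_j+t'}{\theta_j+t}\leq r:=\frac{\max I+t_f+\epsilon}{\max I+t_f+2\epsilon}<1 .
\]
So the probability in question is $O(r^m)$.
\end{proof}

For $\vec{J}\in\mathcal{J}(I)$ and a positive continuous function $\varsigma$ on $I$, define
\[
\Gamma_\alpha(\vec{J},\varsigma):=\frac{\|\varsigma(\vec{J})\vec{u}_0\|_{\vec{J}^\alpha}}{\min_{\vec{x}=\vec{P}\vec{x}}\|\varsigma(\vec{J})\vec{u}_0-\vec{x}\|_{\vec{J}^\alpha}},
\qquad
\Gamma_{\alpha,t}(\vec{J}):=\Gamma_\alpha\Big(\vec{J},\frac1{z+t}\Big).
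\]
Given $\rho\in\Meas(\Sigma)$, let $\vec{J}^{(m)}\in\mathcal{J}(I)$ act as the Jacobi matrix of $\rho$ on the sites $k\geq-m$, and as $\lambda_-$ times the identity on the sites $k<-m$.
Then $\vec{J}^{(m+1)}$ is the shift of $\vec{J}^{(m)}$.

\begin{lemma}\label{lem:continuity}
For $t\geq0$, $\Gamma_{\alpha,t}$ is continuous on $\mathcal{J}(I)$.
For $\rho\in\Meas(\Sigma)$, $C_m^\alpha(f,\rho)-\Gamma_{\alpha,t_f}(\vec{J}^{(m)})\to0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
In $\mathcal{J}(I)$, entrywise convergence implies strong convergence, and hence strong convergence of $\varphi(\vec{J})$ for every continuous $\varphi$.
With $\vec{e}=\varsigma(\vec{J})\vec{u}_0$, the squared denominator of $\Gamma_\alpha$ is
\[
\ip{\vec{e}}{\vec{J}^\alpha\vec{e}}-\ip{\vec{P}\vec{J}^\alpha\vec{e}}{(\vec{P}\vec{J}^\alpha\vec{P})^{-1}\vec{P}\vec{J}^\alpha\vec{e}},
\]
where the inverse is taken on the range of $\vec{P}$.
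These inverses are uniformly bounded, so they also converge strongly.
The denominator is positive because $\ip{\vec{u}_0}{\vec{e}}\geq\min\varsigma>0$.
Thus $\Gamma_\alpha$ is jointly continuous in $\vec{J}$ and in $\varsigma$, the latter in the uniform norm.

Now identify the $k$-th orthonormal polynomial of $\rho$ with $\vec{u}_{k-m}$.
By \eqref{eq:factor}, $f-q_{m-1}$ becomes a multiple of $\varsigma_m(\vec{J}^{(m)})\vec{u}_0$, and $\Pi_{m-1}$ becomes the span of $\vec{u}_{-m},\dots,\vec{u}_{-1}$.
The sites $k<-m$ are decoupled and do not affect the minimum.
Hence $C_m^\alpha(f,\rho)=\Gamma_\alpha(\vec{J}^{(m)},\varsigma_m)$.
Rescaling $\varsigma$ does not change $\Gamma_\alpha$, so the claim follows from Lemma~\ref{lem:pole} and the compactness of $\mathcal{J}(I)$.
\end{proof}

The \emph{isospectral torus} $\Tor(\Sigma)$ consists of the operators $\vec{J}$ with all $\beta_k>0$ and spectrum $\Sigma$ for which every $\ip{\vec{u}_k}{(\vec{J}-z)^{-1}\vec{u}_k}$ has purely imaginary boundary values almost everywhere on $\Sigma$.
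Put
\[
R(z):=(z-\lambda_-)(z-\lambda_+)\prod_{j=1}^g(z-l_j)(z-r_j),
\]
and take $\sqrt{R(z)}$ to be analytic off $\Sigma$ and asymptotic to $z^{g+1}$.
We use three published facts.
For (T1) and (T2), see \cite[Chapters 8 and 9]{Tes00} and \cite{SY97}, or the survey \cite[\S3]{CSZ13}.
Fact (T3) is \cite[Theorem 1.8]{Rem11a}.

\begin{itemize}
\item[(T1)]
For any points $\gamma_j\in(l_j,r_j)$ and signs $\sigma_j\in\{\pm1\}$, $j=1,\dots,g$, there is a unique $\vec{J}=\vec{J}(\gamma,\sigma)\in\Tor(\Sigma)$ with
\[
H(z)=\frac{\sqrt{R(z)}}{\prod_j(z-\gamma_j)},\qquad
M_+(z)=z-d_0+\int\frac{\mathrm{d}\nu_+(x)}{x-z},\qquad
M_-(z)=\int\frac{\mathrm{d}\nu_-(x)}{x-z}.
\]
Here $\nu_\pm$ consists of the density $|H(x+i0)|/(2\pi)$ on $\Sigma$, together with an atom of mass $c_j:=-\operatorname{Res}_{\gamma_j}H>0$ at each $\gamma_j$ with $\sigma_j=\pm1$.
The operators $\vec{J}(\gamma,\sigma)$ are dense in $\Tor(\Sigma)$.

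\item[(T2)]
The Abel map is a homeomorphism from $\Tor(\Sigma)$ onto $\R^g/\Z^g$.
In suitable coordinates it turns the shift into translation by the equilibrium masses of $g$ of the bands.
We write $\mathbb{P}$ for Haar probability measure carried back to $\Tor(\Sigma)$.
When $g=1$, the Abel map is the normalized integral of $\sigma\dd\gamma/\sqrt{R(\gamma)}$.
So under $\mathbb{P}$ the sign $\sigma$ is fair, and $\gamma$ is independent of it with density proportional to $|R(\gamma)|^{-1/2}$.

\item[(T3)]
For $\rho\in\Meas(\Sigma)$, every limit point of $(\vec{J}^{(m)})_m$ lies in $\Tor(\Sigma)$.
\end{itemize}

\begin{lemma}\label{lem:reduction}
Let $\Sigma$ be a band set.
\begin{enumerate}
\item For every $\rho\in\Meas(\Sigma)$, $\limsup_m C_m^\alpha(f,\rho)\leq\max_{\Tor(\Sigma)}\Gamma_{\alpha,t_f}$.
\item For each $\vec{J}=\vec{J}(\gamma,\sigma)$, there is a $\rho\in\Meas(\Sigma)$ for which $\Gamma_{\alpha,t_f}(\vec{J})$ is a limit point of $C_m^\alpha(f,\rho)$.
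\item If $\Sigma$ is non-resonant, then for every $\rho\in\Meas(\Sigma)$ the empirical distribution of $(C_m^\alpha(f,\rho))_{m\leq N}$ converges weakly, as $N\to\infty$, to the law of $\Gamma_{\alpha,t_f}$ under $\mathbb{P}$.
In particular, every value below $\max_{\Tor(\Sigma)}\Gamma_{\alpha,t_f}$ is exceeded on a set of iterations of positive lower density.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:continuity} and (T3).

For part 2, let $\rho$ be $\nu_+$ normalized to mass one.
By (T1) it lies in $\Meas(\Sigma)$, and its Jacobi matrix is $\vec{J}_+$.
Every point of a torus is recurrent under a translation.
So by (T2), $\vec{J}$ is a limit point of its own shifts, and hence of $(\vec{J}^{(m)})_m$.
Now apply Lemma~\ref{lem:continuity}.

For part 3, any weak limit point of the empirical distributions of $\vec{J}^{(1)},\dots,\vec{J}^{(N)}$ is shift-invariant, and by (T3) it is supported on $\Tor(\Sigma)$.
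By (T2) and the Kronecker--Weyl theorem, non-resonance makes $\mathbb{P}$ the only shift-invariant probability measure on $\Tor(\Sigma)$.
So these distributions converge to $\mathbb{P}$, and Lemma~\ref{lem:continuity} gives the first claim.
The second follows because $\mathbb{P}$ gives positive mass to every nonempty open set.
\end{proof}

\section{The upper bound}
\label{sec:upper}

Here we prove Theorems~\ref{thm:upper} and~\ref{thm:size}.
Write $\Gamma:=\Gamma_{0,0}$.
Since $\Gamma_{0,t}(\vec{J})=\Gamma(\vec{J}+t)$ and $\Tor(\Sigma)+t=\Tor(\Sigma+t)$, it is enough to maximize $\Gamma$ over $\Tor(\Sigma)$ for an arbitrary band set.
We will write $\Gamma^{-2}$ as $\sin^2W_*$ plus one nonnegative term for each gap.
The first step is to express $\Gamma$ through $M_\pm$.

\begin{lemma}\label{lem:weyl}
For $\vec{J}\in\mathcal{J}(I)$, $\Gamma(\vec{J})^{2}=H'(0)/M_+'(0)$.
\end{lemma}

\begin{proof}
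Let $\vec{e}=\vec{J}^{-1}\vec{u}_0$, with entries $e_k$; then $e_0>0$.
The rows $k\neq0$ of $\vec{J}\vec{e}=\vec{u}_0$ show that $\vec{e}$ equals $-\beta_0e_0\vec{J}_+^{-1}\vec{u}_1$ on the positive sites and $-\beta_{-1}e_0\vec{J}_-^{-1}\vec{u}_{-1}$ on the negative sites.
Hence $\sum_{k\geq0}e_k^2=e_0^2M_+'(0)$ and $\sum_{k<0}e_k^2=e_0^2M_-'(0)$.
The first sum is the squared denominator of $\Gamma$, and the two sums together are the squared numerator.
\end{proof}

Next we evaluate \eqref{eq:W}.
Apart from finitely many points, $\xi_\iota\mathbf{1}_{(s,\infty)}=\sum_xk_x\mathbf{1}_{(x,\infty)}$.
Here $x$ runs over $s$ and the band edges, with jumps
\[
k_s=\iota,\qquad k_{\lambda_-}=\tfrac12-\iota,\qquad k_{l_j}=-\tfrac12,\qquad k_{r_j}=k_{\lambda_+}=\tfrac12 .
\]
When $s=\lambda_-$, the first two terms are both kept.
Note that $\sum_xk_x=1$.
Put $\phi_x:=\arcsin\sqrt{s/x}$.
Differentiating in $x$ verifies that
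\begin{equation}\label{eq:primitives}
\int_x^\infty\frac{\sqrt{s(y-s)}}{y^2}\dd y=\phi_x+\tfrac12\sin2\phi_x,
\qquad
\int_x^\infty\frac{\sqrt s}{2y\sqrt{y-s}}\dd y=\phi_x .
\end{equation}
It follows that $W_\iota$ is continuously differentiable on $(0,\lambda_-]$, with
\begin{equation}\label{eq:Wsum}
W_\iota(s)=\sum_xk_x\big(\phi_x+\tfrac12\sin2\phi_x\big),
\qquad
W_\iota'(s)=\frac1{2s}\sum_xk_x\sin2\phi_x .
\end{equation}

\begin{lemma}\label{lem:critical}
The extremum that defines $W_*$ in \eqref{eq:Lambda} is attained at a pair $(\iota,s)$ with $W_\iota'(s)=0$.
For this pair,
\begin{equation}\label{eq:critical}
\sum_xk_x\sin2\phi_x=0,
\qquad
W_*=\sum_xk_x\phi_x=\int_s^\infty\frac{\sqrt s\,\xi_\iota(y)}{2y\sqrt{y-s}}\dd y\in\Big(0,\frac\pi2\Big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:W} and \eqref{eq:primitives}, $0<W_\iota<\pi/2$ on $(0,\lambda_-]$.
By \eqref{eq:Wsum}, $W_0\to0$ and $W_1\to\pi/2$ as $s\to0$.
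So $W_0$ attains its maximum and $W_1$ attains its minimum.
Also by \eqref{eq:Wsum}, the two functions have the same value and the same derivative at $s=\lambda_-$.

If that derivative is positive, the minimum of $W_1$ lies in $(0,\lambda_-)$.
If it is negative, the maximum of $W_0$ lies in $(0,\lambda_-)$.
If it is zero, then $W_0'$ vanishes at the maximizer whether or not the maximizer is $\lambda_-$.
In all cases \eqref{eq:critical} follows from \eqref{eq:primitives} and \eqref{eq:Wsum}.
\end{proof}

The critical point yields the following auxiliary function, on which both the upper and the lower bound rest.

\begin{lemma}\label{lem:auxiliary}
There is an analytic function $F$ on $\C\setminus\Sigma$, with $F(\bar z)=\overline{F(z)}$, such that:
\begin{enumerate}
\item $F$ has continuous, purely imaginary boundary values in the interior of $\Sigma$, and $F(z)=O(|z-x|^{-1/2})$ at each band edge $x$;
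\item $F(z)\to-1$ as $z\to\infty$;
\item $F\geq1$ on each gap $(l_j,r_j)$, with equality at some point $\gamma_j^*\in(l_j,r_j)$;
\item $F(0)=\cos2W_*$ and $F'(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $(\iota,s)$ from Lemma~\ref{lem:critical}.
For $z\in\C\setminus[s,\infty)$, let $\zeta=\sqrt{z-s}$ with $\operatorname{Im}\zeta>0$.
For $x>s$, put
\[
L_x(z):=\log\frac{\sqrt{x-s}+\zeta}{\sqrt{x-s}-\zeta}.
\]
The fraction lies in the upper half-plane, and we take $0<\operatorname{Im}L_x<\pi$.
Put $L_s:=i\pi$, and define
\[
\Theta:=\sum_xk_xL_x,\qquad F:=\cosh\Theta .
\]
Conjugating $z$ replaces $\zeta$ by $-\bar\zeta$ and $L_x$ by $-\overline{L_x}$.
Hence $F(\bar z)=\overline{F(z)}$.

For real $y>s$, $\operatorname{Im}L_x(y+i0)$ is $0$ if $y<x$ and $\pi$ if $y>x$.
So, away from the band edges,
\[
\Theta(y+i0)=X(y)+i\pi\xi_\iota(y)
\]
with $X$ real and continuous.
Thus $F(y+i0)=i\sinh X(y)$ in the interior of $\Sigma$, and $F(y+i0)=\pm\cosh X(y)$ on $(s,\infty)\setminus\Sigma$, with the plus sign on the gaps.
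By Schwarz reflection, $F$ is analytic across $(s,\infty)\setminus\Sigma$.
It is bounded near $s$, so $s$ is a removable singularity when $s<\lambda_-$.

Near a band edge $x>s$, in the closed upper half-plane,
\begin{equation}\label{eq:edge}
\operatorname{Re}\Theta(z)=-k_x\log|z-x|+O(1),\qquad|k_x|=\tfrac12 .
\end{equation}
Together with the preceding paragraph, this proves property 1.
Property 2 holds because each $L_x$ tends to $i\pi$ at infinity and $\sum_xk_x=1$.
By \eqref{eq:edge}, $X$ tends to $-\infty$ at $l_j$ and to $+\infty$ at $r_j$.
So $X$ vanishes somewhere in each gap, which gives property 3.

Finally, for real $z<s$ we have $F(z)=\cos\vartheta(z)$, where
\[
\vartheta(z)=2\sum_xk_x\arcsin\sqrt{\frac{s-z}{x-z}} .
\]
By \eqref{eq:critical}, $\vartheta(0)=2\sum_xk_x\phi_x=2W_*$ and $\vartheta'(0)=-\frac1{2s}\sum_xk_x\sin2\phi_x=0$.
This is property 4.
\end{proof}

\begin{theorem}\label{thm:identity}
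For $\vec{J}=\vec{J}(\gamma,\sigma)\in\Tor(\Sigma)$,
\begin{equation}\label{eq:identity}
\frac1{\Gamma(\vec{J})^2}=\sin^2W_*+\frac1{2H'(0)}\sum_{j=1}^g\frac{c_j\,(F(\gamma_j)+\sigma_j)}{\gamma_j^2}.
\end{equation}
Consequently $\max_{\Tor(\Sigma)}\Gamma=\Lambda(\Sigma)$, and the maximum is attained when $\gamma_j=\gamma_j^*$ and $\sigma_j=-1$ for all $j$.
\end{theorem}

\begin{proof}
Consider
\[
\Psi:=FH+M_+-M_- .
\]
Both $F$ and $H$ have purely imaginary boundary values in the interior of $\Sigma$.
So $FH$ is real there, and by symmetry it continues analytically across the bands.
At a band edge $x$ we have $H(z)=O(|z-x|^{1/2})$, so $FH$ is bounded and the singularity is removable.
By (T1), the densities of $\nu_+$ and $\nu_-$ cancel in the difference, leaving
\[
M_+(z)-M_-(z)=z-d_0+\sum_j\frac{\sigma_jc_j}{\gamma_j-z}.
\]
Thus $\Psi$ is analytic in $\C$ except for at most simple poles at the $\gamma_j$.
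Since $H(z)\sim z$ and $F(z)\to-1$, we also have $\Psi(z)=o(z)$ at infinity.
Liouville's theorem gives
\[
\Psi(z)=\text{const}+\sum_j\frac{c_j\,(F(\gamma_j)+\sigma_j)}{\gamma_j-z}.
\]
On the other hand, $F(0)=\cos2W_*$, $F'(0)=0$ and $M_-=H-M_+$, so
\[
\Psi'(0)=(\cos2W_*-1)H'(0)+2M_+'(0)=2M_+'(0)-2H'(0)\sin^2W_* .
\]
Equate the two expressions for $\Psi'(0)$, divide by $2H'(0)>0$, and apply Lemma~\ref{lem:weyl}.
This proves \eqref{eq:identity}.

By property 3 of $F$, each term of the sum in \eqref{eq:identity} is nonnegative, and every term vanishes for the stated choice of $(\gamma,\sigma)$.
The operators $\vec{J}(\gamma,\sigma)$ are dense and $\Gamma$ is continuous, so $\Gamma\leq1/\sin W_*$ on all of $\Tor(\Sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply part 1 of Lemma~\ref{lem:reduction} with $\alpha=0$, and then Theorem~\ref{thm:identity} for the band set $\Sigma+t_f$.
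\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
A change of variables gives $\tau=\frac12\sqrt{\lambda_-}\int_\Sigma x^{-3/2}\dd x$.
So, for either value of $\iota$,
\[
\Delta=\sqrt{\lambda_-}\int_{\lambda_-}^\infty\xi_\iota(x)\,x^{-3/2}\dd x<2 .
\]
We claim that $\Delta/2\leq W_*\leq\Delta$.

Since $s(x-s)\leq\lambda_-x$, we have $W_0\leq\Delta$ on $(0,\lambda_-]$.
Moreover $\min W_1\leq W_1(\lambda_-)=W_0(\lambda_-)$.
Thus $W_*\leq\Delta$ in both cases of \eqref{eq:Lambda}.

In the first case, $W_*\geq W_0(\lambda_-/2)\geq\Delta/2$, because $x-\lambda_-/2\geq x/2$ for $x\geq\lambda_-$.
In the second case, let $s$ be the minimizer and put $r=\sqrt{s/\lambda_-}\leq1$.
By \eqref{eq:critical},
\[
W_*\geq\int_s^\infty\frac{\sqrt s\,\xi_1(y)}{2y^{3/2}}\dd y=(1-r)+r\,\frac\Delta2\geq\frac\Delta2 .
\]
This proves the claim.
Since $W_*<\pi/2$, we obtain $\sin(\Delta/2)\leq\sin W_*\leq\Delta$.
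Finally, $\Delta/2<1$ gives $\sin(\Delta/2)\geq(\Delta/2)\sin1\geq\Delta/2.4$.
\end{proof}

\section{The lower bound}
\label{sec:lower}

Theorem~\ref{thm:identity} locates the worst point of the torus.
Lemma~\ref{lem:reduction} shows that, on a non-resonant band set, every run of the method keeps returning near that point.
Together they give our main result.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Theorem~\ref{thm:identity} applied to $\Sigma+t_f$, the maximum of $\Gamma_{0,t_f}$ over $\Tor(\Sigma)$ is $\Lambda(\Sigma+t_f)$, and it is attained at an operator of the form $\vec{J}(\gamma,\sigma)$.
For non-resonant $\Sigma$, the assertions follow from parts 1 and 3 of Lemma~\ref{lem:reduction}.
For resonant $\Sigma$, use parts 1 and 2.
\end{proof}

To count the bad iterations we need the distribution of $\Gamma$, and not only its maximum.

\begin{proof}[Proof of Theorem~\ref{thm:frequency}]
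By part 3 of Lemma~\ref{lem:reduction} and the portmanteau theorem, it suffices to estimate probabilities under $\mathbb{P}$.

\emph{Part 1.}
Let $\widehat{\vec{J}}$ be obtained from $\vec{J}$ by the reflection $k\mapsto-k$ of the sites.
This map preserves $\Tor(\Sigma)$ and conjugates the shift to its inverse.
It therefore preserves the unique shift-invariant probability measure $\mathbb{P}$.
With $\vec{e}=(\vec{J}+t_f)^{-1}\vec{u}_0$,
\[
\big(\Gamma_{0,t_f}(\vec{J})^2-1\big)\big(\Gamma_{0,t_f}(\widehat{\vec{J}})^2-1\big)
=\frac{\sum_{k<0}e_k^2}{\sum_{k\geq0}e_k^2}\cdot\frac{\sum_{k>0}e_k^2}{\sum_{k\leq0}e_k^2}<1 .
\]
So at least one of $\vec{J}$ and $\widehat{\vec{J}}$ has $\Gamma_{0,t_f}<\sqrt2$.
Hence $\mathbb{P}(\Gamma_{0,t_f}<\sqrt2)\geq\frac12$.

\emph{Part 2, the size of $\Gamma$.}
Here $g=1$ and $R(z)=(z-1)(z-1-\epsilon)(z-\kappa/2)(z-\kappa)$.
The atom in (T1) has mass $c=|R(\gamma)|^{1/2}$.
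Put
\[
Q:=\frac1{2\pi}\int_\Sigma\frac{|R(x)|^{1/2}}{|x-\gamma|\,x^2}\dd x .
\]
By (T1) and Lemma~\ref{lem:weyl},
\[
\Gamma^2=1+\frac{Q}{1+Q+c/\gamma^2}<2\quad\text{if }\sigma=1,
\qquad
\Gamma^2=1+\frac{Q+c/\gamma^2}{1+Q}\quad\text{if }\sigma=-1 .
\]
Write $\gamma=1+h$, and suppose that $\kappa$ is large and $2\epsilon\leq h\leq\kappa/4$.
Then $c\asymp\kappa h$.
The lower band contributes $\asymp\epsilon^2\kappa/h\asymp1/h$ to $Q$, and the upper band contributes $\asymp1$.
So for $\sigma=-1$,
\[
\Gamma^2\asymp1+\frac{\kappa h^2}{(1+h)^3}.
\]
With $h=\kappa^y$, this says that, uniformly in this range of $h$,
\begin{equation}\label{eq:tent}
\frac{\log\Gamma}{\log\kappa}=\min\Big\{\frac12+y,\ \frac{1-y}2\Big\}+o(1).
\end{equation}

\emph{Part 2, the law of $y$.}
By (T2), the density of $h$ on $(\epsilon,\kappa/2-1)$ is proportional to
\[
\big[h(h-\epsilon)(1-2\gamma/\kappa)(1-\gamma/\kappa)\big]^{-1/2}.
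\]
The integral of this function is $O(1)$ over $h\leq2\epsilon$ and over $h\geq\kappa/4$.
Between these ranges the function equals $h^{-1}(1+O(\epsilon/h)+O(\gamma/\kappa))$.
So its integral over any subinterval $(h_1,h_2)$ is $\log(h_2/h_1)+O(1)$.
Hence, as $\kappa\to\infty$, the range $2\epsilon\leq h\leq\kappa/4$ has probability $1-o(1)$, and $y$ becomes uniformly distributed on $[-\frac12,1]$.

The minimum in \eqref{eq:tent} exceeds $v$ exactly when $v-\frac12<y<1-2v$, which has limiting probability $1-2v$.
Independently, $\sigma=-1$ with probability $\frac12$.
So both $\mathbb{P}(\Gamma>\kappa^v)$ and $\mathbb{P}(\Gamma\geq\kappa^v)$ equal $\frac12-v+o(1)$.
The lower and upper densities lie between these two numbers, which do not depend on $\rho$ or $f$.
\end{proof}

It remains to treat general norms and finite matrices.
We show that when two bands are narrow, their torus contains a near copy of the $2\times2$ hard instance of \cite{CP26}.

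\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $I=[1,\kappa]$, $\varsigma(z)=1/(z+t_f)$ and $\psi_*=\psi\big(\kappa^\alpha\varsigma(\kappa)/\varsigma(1)\big)$.

\emph{Step 1: Shrinking the bands.}
By footnote~\ref{fn:generic}, there are non-resonant two-band sets $\Sigma_1,\Sigma_2,\dots$ with minimum $1$ and maximum $\kappa$ that shrink to $\{1,\kappa\}$.
Fix $\gamma\in(1,\kappa)$, to be chosen below.
For large $i$, let $\vec{J}_i=\vec{J}(\gamma,-1)\in\Tor(\Sigma_i)$.
After passing to a subsequence, $\vec{J}_i\to\vec{J}$ in $\mathcal{J}(I)$.

For $z\notin I$, the values $M_\pm(z)$ are continuous on $\mathcal{J}(I)$.
So by (T1), the limit $\vec{J}$ has
\[
H(z)=\frac{(z-1)(z-\kappa)}{z-\gamma}=z-d_0+\frac c{\gamma-z},
\qquad
M_+(z)-M_-(z)=z-d_0-\frac c{\gamma-z},
\]
where $c=(\gamma-1)(\kappa-\gamma)$.
Hence $M_+(z)=z-d_0$ and $M_-(z)=c/(\gamma-z)$, which forces $\beta_0=\beta_{-2}=0$.
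Thus the sites $-1$ and $0$ form a decoupled block of $\vec{J}$.
From $-1/H$ we read off that the spectral measure of $\vec{u}_0$ has mass $p_1=(\gamma-1)/(\kappa-1)$ at $1$ and mass $p_\kappa=1-p_1$ at $\kappa$.

\emph{Step 2: The ratio in the limit.}
Inside the block, the $\vec{J}^\alpha$-orthogonal complement of $\vec{u}_{-1}$ is spanned by $\vec{J}^{-\alpha}\vec{u}_0$.
So the denominator of $\Gamma_{\alpha,t_f}(\vec{J})$ is $\ip{\vec{u}_0}{\varsigma(\vec{J})\vec{u}_0}/\ip{\vec{u}_0}{\vec{J}^{-\alpha}\vec{u}_0}^{1/2}$.
With sums over $x\in\{1,\kappa\}$,
\[
\Gamma_{\alpha,t_f}(\vec{J})^2=\frac{\big(\sum_xp_xx^\alpha\varsigma(x)^2\big)\big(\sum_xp_xx^{-\alpha}\big)}{\big(\sum_xp_x\varsigma(x)\big)^2}.
\]
Choose $\gamma$ so that $p_x$ is proportional to $1/\varsigma(x)$.
The right side then equals $\psi_*^2$.
By Lemma~\ref{lem:continuity}, $\Gamma_{\alpha,t_f}(\vec{J}_i)>(1-\eta)\psi_*$ for some $i$, and we set $\Sigma=\Sigma_i$.
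By part 3 of Lemma~\ref{lem:reduction}, every $\rho\in\Meas(\Sigma)$ has an $m$ with
\begin{equation}\label{eq:bad}
C_m^\alpha(f,\rho)>(1-\eta)\psi_* .
\end{equation}

\emph{Step 3: Passing to finite matrices.}
Let $\rho_0$ be the uniform probability measure on $\Sigma$.
Let $\mathcal{F}$ be the set of probability measures $\rho$ with $D^{-2}\rho_0\leq\rho\leq D^2\rho_0$.
This is a weakly compact subset of $\Meas(\Sigma)$.
By Lemma~\ref{lem:transfer}, for each $m$ the condition \eqref{eq:bad} defines a relatively open subset of $\mathcal{F}$.
These subsets cover $\mathcal{F}$, so there is an $N$ for which those with $m\leq N$ already do.

Let $\vec{A}_n$ be diagonal with $n$ distinct entries in $\Sigma$, including $1$ and $\kappa$, chosen so that their distribution tends to $\rho_0$.
Suppose that, for infinitely many $n$, the conclusion fails for some $\vec{b}_n$ whose entries have modulus in $[1,D]$.
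Each atom of $\rho_{\vec{A}_n,\vec{b}_n}$ has mass between $D^{-2}/n$ and $D^2/n$, so a subsequence of these measures converges to some $\rho\in\mathcal{F}$.
This $\rho$ satisfies \eqref{eq:bad} for some $m\leq N$.
By Lemma~\ref{lem:transfer}, so does $\rho_{\vec{A}_n,\vec{b}_n}$ for large $n$ in the subsequence, which is a contradiction.

The statement for Gaussian $\vec{b}$ follows from the second part of Lemma~\ref{lem:transfer}, since $\rho_0\in\mathcal{F}$.
\end{proof}

\end{document}
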